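# Convexification of Sets Invariant under a Permutation Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Tawarmalani, and Richard showed that the convex hull of a set invariant under all permutations of its variables is barely harder to describe than the convex hull of its sorted points. We ask which permutation groups $G$ have such a property, with sorting replaced by the standard symmetry-breaking inequalities of $G$. The answer is governed by the commensurability index $\mu$ of $G$ with the nearest product of symmetric groups. First, we construct the convex hull while increasing formulation size by a factor $n^{O(\log\mu)}$. This is polynomial for the alternating group, although that group contains no reflection. Second, we show that for every $G$ and every order of the variables, a polynomial-size description can grow to size $\mu^{\Omega(1)}$. Both bounds are attained, and both hold for linear and semidefinite formulations. Finally, we determine exactly which families of transitive groups admit a polynomial bound.

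**Keywords:** convexification, permutation groups, extended formulations, majorization, symmetry breaking

## 1 Introduction

This paper studies which symmetries allow a set to be convexified from one piece of it. Let $G$ be a group of permutations of $[n]=\{1,\dots,n\}$, where $n\ge2$. It acts on $(x,z)\in\mathbb R^n\times\mathbb R^p$ by $(gx)_{g(i)}=x_i$, leaving $z$ fixed. Let $S$ be a nonempty compact $G$-invariant set. When $G$ is the full symmetric group, Kim, Tawarmalani, and Richard [14] proved that
$$\operatorname{conv}(S)=\{(x,z)\mid (u,z)\in\operatorname{conv}(S_0),\ u\ge_m x\},\tag{1}$$
where $S_0$ consists of the points of $S$ with $x_1\ge\dots\ge x_n$ and $\ge_m$ denotes majorization. With Goemans' formulation [9], the majorization constraint costs $O(n\log n)$ inequalities.

Many sets have less symmetry. The inequality $\prod_{i<j}(x_i-x_j)\ge1$ is preserved only by even permutations. Identical machines with identical parts give rise to a wreath product. The lifted variables $(x,xx^\intercal)$, used in [14] for sparse principal component analysis, can only be permuted jointly.

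Every group has a standard analogue of the sorted cone. Let $G_i$ be the subgroup fixing each of $1,\dots,i-1$, let $O_i$ be the orbit of $i$ under $G_i$, and define
$$\Delta_G=\{x\mid x_i\ge x_j\text{ for all } i\in[n],\ j\in O_i\},\qquad S_0=S\cap(\Delta_G\times\mathbb R^p).$$
These are the Schreier–Sims inequalities [15, 17]. They describe the closure of the set of lexicographically largest orbit representatives [19]. Our question is: *for which groups does a small formulation of $\operatorname{conv}(S_0)$ guarantee a small formulation of $\operatorname{conv}(S)$?*

Two cases are known. Disjunctive programming [2] multiplies the size by $|G|$, which handles small groups. Formula (1) extends to *Young subgroups*, that is, products of the symmetric groups on the blocks of a partition of $[n]$ [14]. These are the permutation groups generated by reflections, and Kaibel and Pashkovich [11] treat all finite reflection groups. Steerneman [18] showed that no other finite group has a majorization order that is a cone ordering on a fundamental domain. His theorem does not exclude formulations of a different shape, however, and we will see that they exist.

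The relevant parameter is
$$\mu(G)=\min_W\ [G:G\cap W]\cdot[W:G\cap W],$$
where $W$ ranges over all Young subgroups. It equals $1$ for Young subgroups and $2$ for the alternating group, and it never exceeds $|G|$. We prove that the worst-case cost of passing from $\operatorname{conv}(S_0)$ to $\operatorname{conv}(S)$ lies between $\mu^{\Omega(1)}$ and $n^{O(\log\mu)}$, up to factors polynomial in $n$. The cost is therefore quasi-polynomial exactly when $\mu$ is. For transitive groups we obtain an exact criterion for polynomial cost.

The link between the two bounds is the number
$$N(G)=\max_{c\in\mathbb R^n}|Gc\cap\Delta_G|$$
of points of one orbit that can survive symmetry breaking. It is observed in [19] that this number can be exponential. We show that $N(G)$ and $\mu(G)$ are polynomially related for every permutation group.

Section 2 collects basic facts. Section 3 constructs the new formulations. Section 4 relates $N(G)$ to $\mu(G)$. Section 5 turns surviving points into lower bounds. Section 6 contains the two main results, Theorems 6.1 and 6.2.

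## 2 Symmetry-breaking cones and Young subgroups

Logarithms are in base two. We write $\operatorname{xc}(P)$ for the least size of an extended formulation of $P$. The notation may be read throughout in either of two ways: formulations are linear and size is the number of inequalities, or formulations are semidefinite and size is the total order of the matrix inequalities.

Taking faces or affine images does not increase $\operatorname{xc}$, and $\operatorname{xc}$ is subadditive under intersection. For nonempty compact convex sets $P_j$, disjunctive programming [2, 3] gives
$$\operatorname{xc}\Big(\operatorname{conv}\bigcup\nolimits_jP_j\Big)\le\sum\nolimits_j(\operatorname{xc}(P_j)+1).\tag{2}$$

A *chamber* of a Young subgroup $W$ is the closed cone obtained by prescribing an order of the variables within each block. We write $WP=\bigcup_{g\in W}gP$. If $D$ is a chamber and $P\subseteq D\times\mathbb R^p$ is convex, the blockwise version of (1) in [14], combined with [9], gives
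$$\operatorname{xc}(\operatorname{conv}(WP))\le\operatorname{xc}(P)+O(n\log n).\tag{3}$$

We next record standard properties of $\Delta_G$.

**Lemma 2.1.**

1. *If $l<i$, then $O_i\subseteq O_l\setminus\{l\}$ or $O_i\cap O_l=\emptyset$. Moreover, $|G|=\prod_i|O_i|$.*
2. *Every orbit meets $\Delta_G$. If $x\in\operatorname{int}(\Delta_G)$ and $g\ne1$, then $gx\notin\Delta_G$.*
3. *If $H\le G$, then $\Delta_G\subseteq\Delta_H$. If $H$ lies in a Young subgroup $W$, then $\Delta_H$ is a union of $[W:H]$ chambers of $W$.*

*Proof.* Part 1 follows from the orbit-stabilizer theorem and the fact that $G_i\le G_l$ fixes $l$.

Let $x$ be lexicographically largest in its orbit and let $g\in G_i$. The vector $g^{-1}x$ agrees with $x$ before position $i$ and has $i$th entry $x_{g(i)}$. Hence $x_{g(i)}\le x_i$, so $x\in\Delta_G$. If instead $x\in\operatorname{int}(\Delta_G)$ and $i$ is the first point moved by $g$, then $(gx)_i=x_{g^{-1}(i)}<x_i=(gx)_{g(i)}$. This proves Part 2.

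For Part 3, the inequalities of $\Delta_H$ are among those of $\Delta_G$. When $H\le W$, they compare only variables of the same block, so $\Delta_H$ is a union of chambers. Within $[0,1]^n$, it has volume $1/|H|$ by Part 2, and each chamber has volume $1/|W|$. ∎

By Part 2, $\operatorname{conv}(S)=\operatorname{conv}(GP)$ for $P=\operatorname{conv}(S_0)$.

**Lemma 2.2.** $N(G)\le\mu(G)$.

*Proof.* Let $W$ be a Young subgroup and $H=G\cap W$. An orbit of $G$ splits into at most $[G:H]$ orbits of $H$. Each of these has at most one point in each chamber of $W$, and $[W:H]$ chambers cover $\Delta_G$. ∎

## 3 Convex hull of sets invariant under parity subgroups

We call $H$ a *parity subgroup* of a Young subgroup $W$ if $H\le W$ and $H$ contains the alternating group of every block. Then $V=W/H$ is a vector space over $\mathbb F_2$, whose dimension we denote by $r$. We write $[g]\in V$ for the class of $g$, and $\eta_B$ for the class of a transposition in a block $B$.

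For a single orbit of the alternating group, the convex hull is the alternahedron, studied in [5, 20]. Here we treat arbitrary convex sets, and we build the hull from instances of (3).

Let $E$ be the set of pairs $e=\{a<a'\}$ contained in a block $B$, and put $\eta_e=\eta_B$. For $g\in W$, let $\iota_e(g)=1$ if $g^{-1}(a)>g^{-1}(a')$, and $\iota_e(g)=0$ otherwise. Counting inversions gives
$$[g]=\sum_{e\in E}\iota_e(g)\,\eta_e.\tag{4}$$

Let $D$ be the chamber in which each block is nonincreasing, and let $P\subseteq D\times\mathbb R^p$ be nonempty, compact, and convex. For $g\in W$ and $J\subseteq E$, define
$$L(g,J)=\operatorname{conv}\bigcup\{\bar gP\mid \bar g\in W,\ \bar g^{-1}=g^{-1}\text{ on every pair of }J\}.$$
The permutations $\bar g$ form a coset $gW'$, where $W'$ is the Young subgroup of $W$ fixing each point of $g^{-1}(\bigcup J)$. By (3),
$$\operatorname{xc}(L(g,J))\le\operatorname{xc}(P)+O(n\log n).$$
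The set $L(g,J)$ need not lie in $\operatorname{conv}(HP)$, but it does not extend beyond it in the following directions.

**Lemma 3.1.** *Let $\sigma\in W$, $c\in\sigma D$, and $c'\in\mathbb R^p$. Suppose that $J$ has at most one pair in each block, that $\iota_e(g)\ne\iota_e(\sigma)$ for all $e\in J$, and that $\sum_{e\in J}\eta_e=[\sigma]$. Then the maximum of $\langle c,x\rangle+\langle c',z\rangle$ over $L(g,J)$ is at most its maximum over $HP$.*

*Proof.* Take $(u,z)\in P$ and $\bar g$ as in the definition of $L(g,J)$. The permutation $\pi=\sigma^{-1}\bar g$ is nontrivial on every block that contains a pair of $J$. We have $\langle c,\bar gu\rangle=\langle\sigma^{-1}c,\pi u\rangle$, and both $\sigma^{-1}c$ and $u$ lie in $D$. Hence this value does not decrease when an adjacent swap removes an inversion of $\pi$.

Sort $\pi$ on each block by such swaps, stopping one step early on the blocks that contain a pair of $J$. The resulting permutation $\pi'$ is a transposition on each of those blocks and is trivial elsewhere. Thus $[\pi']=[\sigma]$, so $\sigma\pi'\in H$, and $\langle c,\bar gu\rangle\le\langle c,\sigma\pi'u\rangle$. ∎

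A suitable set $J$ can be found by repeating the Karchmer–Wigderson game [13] for parity.

**Lemma 3.2.** *Suppose Alice knows $g\in H$ and Bob knows $\sigma\in W$. There is a deterministic protocol with at most $(2n^6)^r$ transcripts, each of which determines a set $J$ as in Lemma 3.1 and the values of $g^{-1}$ on its pairs.*

*Proof.* Bob first sends $[\sigma]$, which has $2^r$ possible values. The players maintain an initially empty list of pairs $e$ with $\iota_e(g)\ne\iota_e(\sigma)$ and with linearly independent vectors $\eta_e$.

While $[\sigma]$ is outside the span of these vectors, they choose by a fixed rule a linear functional $\phi$ that vanishes on the span and has $\phi([\sigma])=1$. Since $[g]=0$, equation (4) shows that $\iota(g)$ and $\iota(\sigma)$ have different parities on $\{e\mid\phi(\eta_e)=1\}$. The players halve this set, exchange their parities on one half, and keep a half on which the parities differ. After at most $\log(n^2)$ halvings, one pair remains. They add it to the list, and Alice sends the two values of $g^{-1}$ on it.

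Each round has at most $n^4\cdot n^2$ transcripts, and there are at most $r$ rounds. At the end, let $J$ be the sublist whose vectors sum to $[\sigma]$. By independence, it has at most one pair in each block. ∎

We convert the protocol into a formulation by alternating convex hulls and intersections, as in [1].

**Theorem 3.1.** *Suppose $H\le G$ is a parity subgroup of index $2^r$ in a Young subgroup $W$. Then, for every nonempty compact convex $P\subseteq\Delta_G\times\mathbb R^p$,*
$$\operatorname{xc}(\operatorname{conv}(GP))\le[G:H]\,(4n^6)^r\,\big(\operatorname{xc}(P)+O(n\log n)\big).$$

*Proof.* We first construct $\operatorname{conv}(HP)$ for $P\subseteq D\times\mathbb R^p$. The inputs leading to a reachable node of the protocol tree form a rectangle $\mathcal A\times\mathcal B\subseteq H\times W$. We assign to the node a compact convex set $R$ with two properties:

- (a) $gP\subseteq R$ for all $g\in\mathcal A$.
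- (b) For all $\sigma\in\mathcal B$, $c\in\sigma D$, and $c'\in\mathbb R^p$, the maximum of $\langle c,x\rangle+\langle c',z\rangle$ over $R$ is at most its maximum over $HP$.

At a leaf we take $L(g,J)$, which depends only on the transcript and satisfies (b) by Lemma 3.1. Where Alice speaks, the children partition $\mathcal A$, and we take the convex hull of the union of their sets. Where Bob speaks, the children partition $\mathcal B$, and we take the intersection. Both operations preserve (a) and (b).

At the root, the two properties force $R=\operatorname{conv}(HP)$. After nodes with one child are suppressed, the tree has fewer than twice as many nodes as leaves. By (2), the formulation has size at most $(2n^6)^r(\operatorname{xc}(P)+O(n\log n))$. Relabeling the variables gives the same bound in every chamber of $W$.

For general $P$, Lemma 2.1 splits $P$ into at most $2^r$ nonempty pieces $P_j$, each lying over one chamber and satisfying $\operatorname{xc}(P_j)\le\operatorname{xc}(P)+n$. Apply (2) to the sets $g\operatorname{conv}(HP_j)$, where $g$ ranges over coset representatives of $H$ in $G$. ∎

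**Example 3.1.** For the alternating group, $\Delta_G=\{x\mid x_1\ge\dots\ge x_{n-2}\ge\max(x_{n-1},x_n)\}$ and $r=1$. Hence $\operatorname{xc}(\operatorname{conv}S)\le4n^6(\operatorname{xc}(\operatorname{conv}S_0)+O(n\log n))$.

## 4 Structure theorem

In this section we show that a group with small $N(G)$ has a subgroup to which Theorem 3.1 applies at small cost. The proof compares two estimates for the number of group elements supported on a random set.

Let $T$ be a uniformly random subset of $[n]$, and let $G^T$ be the subgroup of $G$ fixing every point outside $T$. Put
$$m_i=|O_i|,\qquad \theta(G)=\sum_{i:\,m_i\ge3}\log m_i.$$

**Lemma 4.1.** *For every $G$,*
$$\mathbb E\log|G^T|\ \ge\ \tfrac14\log|G|+\tfrac1{32}\theta(G)-\log N(G).$$

*Proof.* For $R\subseteq[n]$, define $h(R)=\prod_{i\in R}|O_i\cap R|$. Let $x$ be uniform in $[0,1]^n$, and realize $T$ as $T(x)=\{i\mid x_i>1/2\}$. Let $c_i=\min(x_i,1/2)$. Almost surely there is a unique $\gamma\in G$ with $y=\gamma x\in\Delta_G$, and $y$ is uniform in $\Delta_G\cap[0,1]^n$.

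We first compute the entropy of $\gamma$ given $c$. If $gc\notin\Delta_G$, then $\gamma\ne g$. If $gc\in\Delta_G$, then $\gamma=g$ exactly when each $i\in gT$ carries the largest entry of $gx$ on $O_i\cap gT$. Impose these conditions in increasing order of $i$. By Lemma 2.1, the earlier conditions are invariant under permutations of $O_i\cap gT$. Hence $\Pr(\gamma=g\mid c)=1/h(gT)$, which is the hook length formula for forests. The conditional entropy is therefore $\mathbb E\log h(T(y))$.

The stabilizer of $c$ is almost surely $G^T$, so at most $N(G)|G^T|$ elements $g$ satisfy $gc\in\Delta_G$. Thus
$$\mathbb E\log h(T(y))\le\log N(G)+\mathbb E\log|G^T|.\tag{5}$$

We next show that
$$\mathbb E\log h(T(x))\le\mathbb E\log h(T(y)).\tag{6}$$
For $i=1,\dots,n$ in turn, swap $x_i$ with the largest entry of $x$ on $O_i$. By the same invariance, the vector obtained after step $i$ is uniform on the part of the cube where $x_l=\max_{j\in O_l}x_j$ for all $l\le i$. The final vector thus has the law of $y$, and it suffices to check that no step decreases $h(T)$.

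A step that changes $T$ replaces some $j\in R=T\cap O_i$ by $i$. Factors of $h(T)$ indexed outside $O_i$ do not change, and the product of the others changes from $h(R)$ to $|R|\,h(R\setminus\{j\})$. Let $a_0<\dots<a_s$ be the numbers $|O_l\cap R|$ for those $l\in R$ with $j\in O_l$. These are distinct by Lemma 2.1, and $a_0$ corresponds to $l=j$. Then
$$\frac{h(R)}{h(R\setminus\{j\})}=a_0\prod_{k=1}^s\frac{a_k}{a_k-1}\le a_0\prod_{k=1}^s\frac{a_k}{a_{k-1}}=a_s\le|R|.$$
This proves (6).

Finally, $\mathbb E\log h(T(x))=\frac12\sum_i\mathbb E\log(1+X_i)$, where $X_i$ is binomial with parameters $m_i-1$ and $1/2$. Drop the index $i$ and let $Y=X(m-1-X)$. Since $X$ and $m-1-X$ have the same law,
$$2\,\mathbb E\log(1+X)=\mathbb E\log\big((1+X)(m-X)\big)=\log m+\mathbb E\log(1+Y/m).$$
The last term is nonnegative. For $m\ge3$, the variable $Y$ lies in $[0,(m-1)^2/4]$, and its mean $(m-1)(m-2)/4$ is at least half the upper limit. By concavity,
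$$\mathbb E\log(1+Y/m)\ge\tfrac12\log\frac{(m+1)^2}{4m}\ge\tfrac18\log m.$$
Summing over $i$ and using (5) and (6) proves the lemma. ∎

The opposite estimate adapts Bochert's classical argument on bases; see Section 3.3 of [6]. Recall that a *base* is a set of points whose pointwise stabilizer is trivial.

**Lemma 4.2.** *If $G$ contains no 3-cycle, then $\mathbb E\log|G^T|\le\frac14\log|G|$.*

*Proof.* The set $X=\{i\mid m_i>1\}$ is a base. We claim that its complement is also a base. Otherwise some $g\ne1$ moves only points of $X$. Let $i$ be the last point it moves, and choose $g'\in G_i$ moving $i$. The supports of $g$ and $g'$ meet exactly in $i$, so their commutator is a 3-cycle, a contradiction.

The order of a group is the product of the orbit sizes along the stabilizer chain of any ordered base. Passing to the subgroup that fixes some base points replaces their factors by $1$ and does not increase the others. Fixing each base point with probability $1/2$ therefore leaves, in expectation, at most half of the logarithm of the order. Apply this to $G$ and the base $X$, and then independently to the resulting subgroup and the base $[n]\setminus X$. ∎

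The 3-cycles of $G$ generate a normal subgroup $A$, which is the direct product of the alternating groups on its nontrivial orbits. We call these orbits the *alternating blocks* of $G$. They have at least three points each, and $G$ permutes them.

**Lemma 4.3.** *There is a subgroup $G'$ with $G=AG'$, $A\cap G'=1$, and $N(G')\le N(G)$. An element of $G'$ that preserves an alternating block moves at most the last two points of that block. Moreover, with $O_i'$ defined for $G'$ as $O_i$ is for $G$, at most $\log N(G)$ alternating blocks have a second-last point $i$ with $O'_i=\{i\}$.*

*Proof.* On each alternating block $\{b_1<\dots<b_m\}$, let the vector $v$ take the values $m-2,\dots,2,1,0,0$ in this order. Let $v=0$ elsewhere, and let $G'$ be the stabilizer of $v$ in $G$. The alternating group on $m$ points is sharply $(m-2)$-transitive, so $G=AG'$ and $A\cap G'=1$. The statement about moved points is immediate.

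We claim that
$$j\in O_i\quad\Longrightarrow\quad v_j<v_i\ \text{ or }\ j\in O_i'.\tag{7}$$
Let $j=g(i)\neq i$ with $g\in G_i$, and choose $a\in A$ such that $g'=ag\in G'$.

We first check that $g'$ fixes every $l<i$. This is clear if $l$ lies in no alternating block. If $l$ lies in a block $B$, then $g$ and $g'$ preserve $B$. When $v_l>0$, this forces $g'(l)=l$. When $v_l=0$, the element $g$ is trivial on $B$, and hence so is $a$.

It remains to show that $v_j<v_i$ or $g'(i)=j$. If $i$ lies in no block, then $g'(i)=j$. If $i$ is first in its block, then either $v_j<v_i$, or $j$ is first in its block and equals $g'(i)$. Otherwise $j$ is a later point of the block of $i$. Then $v_j<v_i$ unless $i$ and $j$ are its last two points, in which case $a$ is trivial on the block and $g'(i)=j$. This proves (7).

For small $\varepsilon>0$, (7) shows that $y\mapsto v+\varepsilon y$ maps $G'c\cap\Delta_{G'}$ into $G(v+\varepsilon c)\cap\Delta_G$. Hence $N(G')\le N(G)$.

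Finally, suppose $t$ blocks have a second-last point $i$ with $O'_i=\{i\}$. By (7), $O_i=\{i\}$ for these points. The same holds for the last point of any block. Consider the vectors that vanish at exactly one of the last two points of each of these $t$ blocks and equal $1$ elsewhere. All $2^t$ of them lie in $\Delta_G$ and in one orbit of $A$. Hence $2^t\le N(G)$. ∎

**Theorem 4.1 (Structure Theorem).** *Every $G$ contains a parity subgroup $H$ of a Young subgroup $W$ such that*
$$[G:H]\le N(G)^{166},\qquad[W:H]\le N(G)^{301}.$$
*The blocks of $W$ with at least three points are the alternating blocks of $G$. In particular,*
$$N(G)\le\mu(G)\le N(G)^{467}.$$

*Proof.* Let $\nu=\log N(G)$ and take $G'$ from Lemma 4.3. It contains no 3-cycle, so Lemmas 4.1 and 4.2 give
$$\theta(G')\le32\nu,\qquad\mathbb E\log|(G')^T|\ge\tfrac14\log|G'|-\nu.$$
Let $Q$ be a Sylow 2-subgroup of $G'$. Since $|G'|=\prod_i|O_i'|$, we have $\log[G':Q]\le\theta(G')\le32\nu$. Also $|Q^T|\ge|(G')^T|/[G':Q]$. Therefore
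$$\mathbb E\log|Q^T|\ge\tfrac14\log|Q|-\nu-\tfrac34\log[G':Q]\ge\tfrac14\log|Q|-25\nu.\tag{8}$$

We now descend from $Q$ through subgroups of index two. In a nontrivial transitive action of a 2-group, some subgroup of index two has two orbits, and every element outside that subgroup exchanges them. Pass to such a subgroup whenever the current group has an orbit of at least four points or a nontrivial orbit on the alternating blocks.

At each step, all discarded elements move every point of one set of at least four points. That set lies in $T$ with probability at most $1/16$. If the descent ends at $K$ after $\ell$ steps, then
$$\mathbb E\log|Q^T|\le\mathbb E\log|K^T|+\ell/16.\tag{9}$$

The group $K$ preserves every alternating block, and its orbits have at most two points. It is therefore a binary linear code whose coordinates are its two-point orbits. Write a generator matrix as $[\,I_d\mid M\,]$, where $d=\log|Q|-\ell$, and let $\rho=\operatorname{rank}M$. Let $\mathcal M$ be the set of the $d$ pairs that index $I_d$.

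Each pair lies in $T$ independently with probability $1/4$. The dimension of $K^T$ is the number of pairs of $\mathcal M$ in $T$, minus the rank of a submatrix of $M$. This submatrix keeps the rows whose pairs lie in $T$ and the columns whose pairs do not. Sampling the rows retains at least $1/4$ of the rank in expectation, and sampling the columns retains at least $3/4$ of what is left. Thus
$$\mathbb E\log|K^T|\le d/4-3\rho/16.\tag{10}$$
Combining (8)–(10) gives $\frac3{16}(\ell+\rho)\le25\nu$, so $\ell+\rho\le134\nu$.

Let $H_0$ consist of the elements of $K$ that move only pairs of $\mathcal M$. Then $|H_0|=2^{d-\rho}$ and $\log[G':H_0]\le32\nu+\ell+\rho\le166\nu$. By Lemma 4.3, each pair of $\mathcal M$ either avoids all alternating blocks or consists of the last two points of one.

Let $W$ be the Young subgroup whose nontrivial blocks are the alternating blocks and the pairs of $\mathcal M$ that avoid them. Then $H=AH_0$ is a parity subgroup of $W$, and $[G:H]=[G':H_0]\le2^{166\nu}$. Moreover, $[W:H]=2^{\rho+t}$, where $t$ counts the alternating blocks containing no pair of $\mathcal M$.

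To bound $t$, consider the second-last points $i$ of these blocks, all of which are fixed by $H_0$. Comparing the product formulas for $|G'|$ and $|H_0|$ shows that at most $\log[G':H_0]$ of them have $|O_i'|\ge2$. By Lemma 4.3, at most $\nu$ have $|O'_i|=1$. Hence $\rho+t\le(134+166+1)\nu=301\nu$. The last assertion follows from these bounds and Lemma 2.2. ∎

## 5 Lower bounds on formulation size

In this section we show that many equally good points of one orbit can serve as binary variables. For $v,c\in\mathbb R^n$, let $Z(v,c)$ be the set of maximizers $y$ of $\langle v,\cdot\rangle$ over $Gc$ that satisfy $v+y\in\Delta_G$. Define
$$\tau(G)=\max_{v,c}|Z(v,c)|.$$
Taking $v=0$ gives $\tau(G)\ge N(G)$.

We use the correlation polytope $\mathrm{COR}_b=\operatorname{conv}\{\xi\xi^\intercal\mid\xi\in\{0,1\}^b\}$, for which
$$\operatorname{xc}(\mathrm{COR}_b)\ge2^{\Omega(b)}.\tag{11}$$
For linear formulations this is due to [8], and [12] gives the bound $1.5^b$. For semidefinite formulations, Main Theorem 4 of the preprint [16] provides, for all large $b$, a graph on $b$ vertices whose stable set polytope needs size $2^{\Omega(b)}$. That polytope is a projection of a face of $\mathrm{COR}_b$. Our results for linear formulations do not depend on [16].

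**Proposition 5.1.** *There is an absolute constant $\alpha>0$ with the following property. For every $G$, there is a compact $G$-invariant set $S$ such that $S_0$ is a polytope described by $O(n^4)$ inequalities and $\operatorname{xc}(\operatorname{conv}S)\ge\alpha\,\tau(G)^\alpha-1$.*

*Proof.* Choose $Z=Z(v,c)$ of size $\tau=\tau(G)$, and let $b=\lfloor\frac12\log\tau\rfloor\le n\log n$. We may assume $b\ge1$.

Let $\gamma\in\mathbb R^q$ list the distinct entries of $c$. Let $\mathcal Y$ be the polytope of nonnegative $n\times q$ matrices whose row sums are $1$ and whose column sums are the multiplicities of these entries. By strict convexity of the square, $\|Y\gamma\|\le\|c\|$ on $\mathcal Y$, with equality exactly when $Y$ is binary. Each $y\in Z$ equals $Y(y)\gamma$ for a unique binary $Y(y)\in\mathcal Y$.

There is an affine map $\psi:\mathbb F_2^{nq}\to\mathbb F_2^b$ that sends $\{Y(y)\mid y\in Z\}$ onto $\mathbb F_2^b$. Indeed, the values of a random affine map are pairwise independent. By Chebyshev's inequality, a given target is missed with probability less than $2^b/\tau\le2^{-b}$.

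A circuit with $O(bn^2+b^2)$ two-input gates computes $\xi\xi^\intercal$ from $Y$, where $\xi=\psi(Y)$. Introduce a variable for each gate, and constrain the inputs and output of each gate to the convex hull of its truth table. When $Y$ is binary, these constraints force the vector $w$ of gate variables to take its correct value. Define
$$P=\{(v+Y\gamma,Y,w)\mid Y\in\mathcal Y,\ v+Y\gamma\in\Delta_G,\ (Y,w)\text{ satisfies the gate constraints}\}.$$
This polytope has $O(n^4)$ inequalities, and $(Y,w)$ plays the role of $z$.

On $gP$,
$$\langle c,x\rangle=\langle g^{-1}c,v\rangle+\langle g^{-1}c,Y\gamma\rangle\le\max_{y\in Gc}\langle v,y\rangle+\|c\|^2.$$
Equality holds exactly when $g^{-1}c\in Z$ and $Y=Y(g^{-1}c)$. Hence a face of $R=\operatorname{conv}(GP)$ projects onto $\mathrm{COR}_b$, and $\operatorname{xc}(R)\ge\operatorname{xc}(\mathrm{COR}_b)$.

It remains to move $P$ off the boundary of $\Delta_G$. Translate its $x$-coordinates by $\varepsilon(n,\dots,1)$, with $\varepsilon>0$, to obtain $P_\varepsilon$. Let $S=GP_\varepsilon$ and $R_\varepsilon=\operatorname{conv}(S)$. By Lemma 2.1, $S_0=P_\varepsilon$.

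Move each vertex of $R$ by $O(\varepsilon)$ into $R_\varepsilon$, and relax each facet inequality of $R$ by $O(\varepsilon)$ so that it is valid for $R_\varepsilon$. The resulting matrices of slacks converge to the slack matrix of $R$. By the factorization theorems [21, 10], their nonnegative rank (respectively, positive semidefinite rank) is at most $\operatorname{xc}(R_\varepsilon)+1$, while that of the limit is $\operatorname{xc}(R)$. Both ranks are lower semicontinuous [4, 7]. Thus $\operatorname{xc}(R_\varepsilon)\ge\operatorname{xc}(R)-1$ for small $\varepsilon$, and (11) completes the proof. ∎

Parity conditions give a second source of ties, because a wrong parity can be repaired by many different transpositions.

**Lemma 5.1.** *Let $W$ be a Young subgroup whose blocks all have size $m\ge2$, and suppose $H=G\cap W$ is a parity subgroup. Let $U\subseteq W/H$ be spanned by some of the vectors $\eta_B$, and let $y_1,\dots,y_\rho$ be independent modulo $U$. If $k_j$ blocks satisfy $\eta_B\in y_j+U$, then*
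$$\tau(G)\ge\prod_{j=1}^\rho k_j(m-1).$$

*Proof.* Give a block $B$ weight $w_B=0$ if $\eta_B\in U$, weight $1$ if $\eta_B$ lies in one of the classes $y_j+U$, and weight $\rho+1$ otherwise. Let $\delta=(m,\dots,1)$ and let $M$ be large. On the $i$th block $B$, set
$$v=Mi\mathbf 1+\delta,\qquad \bar c=Mi\mathbf 1+w_B\delta.$$
Let $c=\sigma\bar c$, where $\sigma\in W$ and $[\sigma]=y_1+\dots+y_\rho$.

The terms of order $M^2$ force any $g\in G$ maximizing $\langle v,gc\rangle$ to preserve every block, so $g\in H$. The maximizers in $Gc$ are therefore the vectors $\pi\bar c$, with $[\pi]=[\sigma]$, that minimize
$$\langle v,\bar c-\pi\bar c\rangle=\sum_B\tfrac12w_B\|\delta-\pi_B\delta\|^2.$$
A block on which $\pi$ is nontrivial contributes at least $w_B$, with equality for an adjacent transposition.

By independence, $\pi$ is odd either on a block of weight $\rho+1$ or on at least one block from each class $y_j+U$. The sum is therefore at least $\rho$. To attain $\rho$, choose one adjacent transposition in each class and correct $[\pi]$ using blocks of weight zero. These choices give $\prod_jk_j(m-1)$ distinct maximizers.

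Since $v$ has distinct entries, $gv\in\operatorname{int}(\Delta_G)$ for some $g\in G$. For large $t$, the images of all these maximizers under $g$ belong to $Z(t\,gv,c)$. ∎

## 6 Classification of permutation groups

### 6.1 General groups

We now combine the three preceding sections. Since $\mu(G)$ does not depend on the order of the variables, the bounds hold for every order.

**Theorem 6.1.** *There are absolute constants $C,\beta>0$ such that the following hold for every permutation group $G$ on $[n]$, with $\mu=\mu(G)$.*

1. *For every nonempty compact convex $P\subseteq\Delta_G\times\mathbb R^p$,*
$$\operatorname{xc}(\operatorname{conv}(GP))\le n^{C\log\mu}\,\big(\operatorname{xc}(P)+Cn\log n\big).$$
*With $P=\operatorname{conv}(S_0)$, this bounds $\operatorname{xc}(\operatorname{conv}S)$ for every compact $G$-invariant set $S$.*
2. *There is a compact $G$-invariant set $S$ such that $S_0$ is a polytope with at most $Cn^4$ inequalities and $\operatorname{xc}(\operatorname{conv}S)\ge\beta\mu^\beta-1$.*

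*Proof.* Theorem 4.1 gives a parity subgroup with $[G:H]\le\mu^{166}$ and $r\le301\log\mu$. Part 1 follows from Theorem 3.1. Part 2 follows from Proposition 5.1 because $\tau(G)\ge N(G)\ge\mu^{1/467}$. ∎

We say that a family of groups *admits polynomial convexification* if $\operatorname{xc}(\operatorname{conv}S)$ is bounded by one polynomial in $n+\operatorname{xc}(\operatorname{conv}S_0)$, over all groups of the family and all compact invariant sets. Quasi-polynomial convexification is defined in the same way.

**Corollary 6.1.** *A family of permutation groups admits quasi-polynomial convexification if and only if $\mu(G)\le2^{(\log n)^{O(1)}}$ throughout the family.* ∎

The next two examples show that each bound of Theorem 6.1 is attained, up to the constant in the exponent.

**Example 6.1.** Let the symmetric group on $m$ points act jointly on a vector $x$ and on the rows and columns of a symmetric matrix $X$, as in the sparse PCA relaxations of [14]. If $x$ is listed first, then $\Delta_G$ only sorts $x$, so it contains the whole orbit of $(0,\operatorname{diag}(1,\dots,m))$. Hence $N=\mu=|G|=m!$. For general sets with this symmetry, plain disjunctive programming is therefore optimal up to a fixed power.

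**Example 6.2.** Let $G$ be the product of $k$ alternating groups on $m\ge3$ points each, so that $\mu\le2^k$. Lemma 5.1 with $U=0$ gives $\tau(G)\ge(m-1)^k$. For $k\le m$, Proposition 5.1 yields the lower bound $n^{\Omega(\log\mu)}$.

### 6.2 Transitive groups

Example 6.2 shows that $\mu$ alone does not decide whether the cost is polynomial. For transitive groups, it suffices to bound its two factors separately.

**Theorem 6.2.** *A family of transitive groups admits polynomial convexification if and only if there is a constant $\kappa$ such that each group $G$ of the family preserves a partition of $[n]$ whose Young subgroup $W$ satisfies*
$$[G:G\cap W]\le n^\kappa\qquad\text{and}\qquad[W:G\cap W]\le\kappa.$$
*The partition may consist of singletons or of one block.*

*Proof.* Suppose the condition holds, and let $H=G\cap W$. Then $\mu(H)\le\kappa$ and $\Delta_G\subseteq\Delta_H$. Theorem 6.1 gives a polynomial bound for $\operatorname{conv}(HP)$, where $P=\operatorname{conv}(S_0)$. Applying (2) to its $[G:H]$ translates proves sufficiency.

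Conversely, suppose the family admits polynomial convexification. By Proposition 5.1, there is an integer $a$ with $N(G)\le\tau(G)\le n^a$ throughout the family. Take $W$ and $H$ from Theorem 4.1, and let $\lambda=[G:H][W:H]\le n^{467a}$.

We first arrange that $G$ preserves the partition. If $G$ contains a 3-cycle, this already holds, because the alternating blocks cover $[n]$ by transitivity. Otherwise the nontrivial blocks of $W$ form a matching $\mathcal M$. For $g\in G$, the group $H\cap gHg^{-1}$ has order at least $2^{|\mathcal M|}/\lambda$, and all 2-cycles of its elements belong to $\mathcal M\cap g\mathcal M$. Hence
$$|\mathcal M\setminus g\mathcal M|=|g\mathcal M\setminus\mathcal M|\le\log\lambda.$$

Let $\mathcal M^*$ consist of the pairs that lie in $g\mathcal M$ for more than half of all $g\in G$. It is $G$-invariant, and it is a matching because any two of its pairs lie in a common $g\mathcal M$. Averaging over $g$ shows that $\mathcal M\setminus\mathcal M^*$ and $\mathcal M^*\setminus\mathcal M$ each have at most $2\log\lambda$ pairs. Replacing $W$ by the Young subgroup of $\mathcal M^*$ therefore leaves both $[G:G\cap W]$ and $[W:G\cap W]$ at most $\lambda^3$.

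In either case, $G$ now permutes $k$ blocks of a common size $m$ transitively. The group $H=G\cap W$ is a parity subgroup of polynomial index in $G$, and $V=W/H$ has dimension $r=O(\log n)$. It remains to bound $r$ by a constant. Suppose $r\ge\rho:=a+1$, which implies $m\ge2$.

By conjugation, $G$ acts linearly on $V$ and permutes the vectors $\eta_B$ as it permutes the blocks. Fix $r$ blocks whose vectors form a basis. Given a hyperplane of $V$, every translate of this set of blocks has a vector outside the hyperplane. Averaging over $G$ shows that at least $k/r$ blocks have their vector outside it.

Let $U$ be spanned by $r-\rho$ of the basis vectors. Call a class of $V/U$ *heavy* if it contains $\eta_B$ for at least $k/(r2^\rho)$ blocks $B$. The other classes together account for fewer than $k/r$ blocks. The heavy classes therefore lie in no hyperplane, so they contain a basis of $V/U$. Since $k(m-1)\ge n/2$, Lemma 5.1 gives
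$$n^a\ge\tau(G)\ge\Big(\frac{n}{r\,2^{\rho+1}}\Big)^{a+1}.$$
As $r=O(\log n)$, this fails for large $n$. Hence $r\le a$ for all large $n$. The finitely many remaining groups are covered by enlarging $\kappa$. ∎

A primitive group preserves only the two trivial partitions. Also, for large $n$, a subgroup of bounded index in the symmetric group contains the alternating group. We obtain the following special case.

**Corollary 6.2.** *A family of primitive groups admits polynomial convexification if and only if its members, other than the full symmetric and alternating groups, have polynomially bounded order.* ∎

## 7 Conclusion

We determined how far the convexification theorem of [14] extends among permutation groups. Three operations produce formulations: sorting within blocks, repairing parities, and taking a disjunction over cosets. Theorem 6.1 shows that, in the worst case and up to factors polynomial in $n$, no linear or semidefinite construction improves on them by more than a factor $O(\log n)$ in the exponent. Theorem 6.2 shows that they account for every polynomial bound for transitive groups.

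Two questions remain open. For intransitive groups, we have located the boundary only at the quasi-polynomial scale. In addition, our general lower bound concerns the cones $\Delta_G$, for every order of the variables, and we have not proved it for arbitrary fundamental domains.
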